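# Sparse Ridgelet Expansions and the Shape of the Domain

Claude

*Autonomous unpublished manuscript*

A function on a bounded domain has many expansions into ridgelets, the oscillating neurons introduced by Candès. The ridgelet transform and the dual frames each select one expansion by a linear formula. We ask whether a linear formula can always find coefficients whose $\ell^p$ norm, $1<p<2$, is within a constant factor of the smallest possible. The answer depends on the shape of the domain. For convex bodies in $\mathbf R^n$ we prove that

- such a formula exists on every polytope and on every planar body;
- no such formula exists if $n\ge3$ and some smooth piece of the boundary is curved.

This settles the question for all semialgebraic convex bodies and all convex bodies with $C^1$ boundary, for both the continuous transform and the discrete frames. The obstruction is Fefferman's theorem on the multiplier for the ball. The planar result comes from a trace inequality which is uniform over all convex curves.

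## 1. INTRODUCTION

Let $D\subset\mathbf R^n$, $n\ge2$, be a convex body, that is, a compact convex set with interior points. Candès [1] showed that every $f\in L^2(D)$ is a stable superposition of the neurons

$$\psi_\gamma(x)=a^{1/2}\psi\big(a(u\cdot x-b)\big),\qquad \gamma=(a,u,b)\in\Gamma=(0,\infty)\times\mathbf S^{n-1}\times\mathbf R,$$

provided that $\psi$ oscillates enough. The attraction of his construction is that the coefficients are linear functionals of $f$, so no search is needed to find them.

These neurons, called *ridgelets*, are redundant. Restriction to $D$ adds to the redundancy, because every extension of $f$ beyond $D$ supplies another expansion. To build a small network one wants a sparse expansion, say one with small $\ell^p$ norm for some $p<2$, and finding the sparsest is a nonlinear problem. Our question is whether linearity costs more than a constant: *on which domains does some linear formula produce nearly the sparsest expansion of every function?*

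### 1.1. The Continuous Representation

Let $d\mu=a^{n-1}da\,du\,db$, where $du$ is surface measure. This is the measure of [1], with $a$ standing for frequency. For $1\le p\le2$ put

$$\|f\|_{K_p(D)}=\inf\Big\{\|c\|_{L^p(\mu)}:\ f=\int c(\gamma)\psi_\gamma\,d\mu(\gamma)\ \text{ on }D\Big\}.\tag{1}$$

Suppose $1<p<2$. If $D$ is a polytope, or if $n=2$, we show that it is enough to extend $f$ by zero and take a ridgelet transform. The jump created along $\partial D$ does no harm, and the resulting coefficients attain (1) up to a constant. On a ball in three or more dimensions, every linear formula fails, whatever the admissible Schwartz activation and however close $p$ is to $2$.

### 1.2. The Discrete Representation

The same alternative holds for the frames constructed in [1]. We obtain it from exact linear conversions between continuous and discrete coefficients, which are bounded for all $1\le p\le2$ at once.

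### 1.3. Applications

In [1, Section 4.2] it is anticipated that approximation by $N$ frame elements can be read off from the decay of the frame coefficients. This requires at least that a function with some $\ell^p$ expansion have frame coefficients in weak $\ell^p$. On polytopes and planar bodies we construct one dual frame which meets the requirement for all $1<p<2$. Keeping its $N$ largest coefficients then gives the error $O(N^{1/2-1/p})$. On curved bodies with $n\ge3$, no dual frame meets the requirement for any such $p$.

### 1.4. Innovations

Function spaces defined by ridgelet coefficients go back to [2]. The closest positive results known to us are those of Candès [3] and of Obermeier and Grohs [10], who showed that a Sobolev function cut off along hyperplanes keeps its ridgelet approximation rate. Our hypothesis is sparsity alone, and in the plane the cut may follow any convex curve.

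For ReLU networks, Parhi and Nowak [11] define a norm on a domain by an infimum like (1), and obtain a minimal extension of each function separately. He and Tian [7] place the corresponding $L^p$ spaces between two Sobolev spaces, which differ when $p\ne2$. Yang and Shi [15] relate boundary geometry to approximation rates under weighted coefficient constraints. We have not found the question of linear selection in $\ell^p$, or its connection with Fourier multipliers, in this literature.

Two ideas carry the proofs. First, although ridgelets do not come from a group representation [1, Section 1.4], a group appears at fine scales. Near a hyperplane $H$, a magnified copy of $D$ looks like a cylinder over $D\cap H$, and the cylinder is invariant under shears. Averaging over the shears, in the manner of Rudin [13], turns any linear formula into the Fourier multiplier $1_{D\cap H}$. Second, in the plane, truncation acts on line integrals through Hilbert transforms along pencils of lines. The underlying identity is familiar in tomography [6]. We prove a smoothing estimate for it which needs no regularity of the boundary beyond convexity.

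## 2. THE RIDGELET TRANSFORM ON A DOMAIN

### 2.1. Generalities

We write $\hat f(\xi)=\int e^{-ix\cdot\xi}f(x)dx$. All activations are real Schwartz functions, and $\|\cdot\|_*$ is a Schwartz norm of sufficiently high order. An activation $\eta$ is *admissible* if $\int|\hat\eta|^2|\xi|^{-n}d\xi<\infty$, and *annular* if $\hat\eta\in C_c^\infty(\mathbf R\setminus\{0\})$. The letter $\chi$ denotes a function in $C_c^\infty(\mathbf R^n)$. Put

$$\mathcal R_\eta f(\gamma)=\langle f,\eta_\gamma\rangle,\qquad S_\eta c=\int c(\gamma)\eta_\gamma\,d\mu(\gamma).$$

We will also use the parameters $w=(k,\beta)=(au,-ab)\in\mathbf R^{n+1}$, and identify $c$ with $F=|k|^{-1/2}c$. Then

$$\|c\|_{L^p(\mu)}^p=\int|F|^p|k|^{p/2-1}dw,\qquad S_\eta c(x)=\int F(w)\eta(k\cdot x+\beta)\,dw.\tag{2}$$

For $c=\mathcal R_\eta f$ we have $F(w)=\int f(x)\eta(k\cdot x+\beta)dx$. Fourier inversion of $\eta$ gives (compare [14])

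$$\hat F(\lambda x,\lambda)=(2\pi)^n|\lambda|^{-n}\hat\eta(\lambda)f(x).\tag{3}$$

This recovers the formulas of [1]. For admissible activations, $\mathcal R_\eta:L^2(\mathbf R^n)\to L^2(\mu)$ is bounded with adjoint $S_\eta$, and $S_\psi\mathcal R_\varphi$ is the identity times $(2\pi)^{n-1}\int\hat\varphi\,\overline{\hat\psi}\,|\lambda|^{-n}d\lambda$.

Fix an admissible $\psi\neq0$, and an annular $\varphi$ with $S_\psi\mathcal R_\varphi=I$. Since $\sup_\gamma\|\chi\psi_\gamma\|_2<\infty$, the operator $\chi S_\psi$ is bounded from $L^p(\mu)$ to $L^2$ for $1\le p\le2$. Thus (1) defines a Banach space $K_p(D)\subset L^2(D)$.

### 2.2. Main Results

DEFINITION 1. Let $1\le p\le q\le2$. A *linear rule of type $(p,q)$* on $D$ is a bounded linear map $T:K_p(D)\to L^q(\mu)$ such that $S_\psi Tf=f$ on $D$.

DEFINITION 2. The body $D$ is *curved* if some connected, relatively open subset of $\partial D$ is a $C^1$ hypersurface which lies in no hyperplane.

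THEOREM 1 (Existence). *Let $1<p<2$, and suppose that $D$ is a polytope or that $n=2$. Then, for $f\in L^2(D)$,*

$$\|f\|_{K_p(D)}\le\|\mathcal R_\varphi(1_Df)\|_{L^p(\mu)}\le C\|f\|_{K_p(D)}.\tag{4}$$

*In particular $f\mapsto\mathcal R_\varphi(1_Df)$ is a rule of type $(p,p)$. When $n=2$ the constant does not depend on $D$.*

THEOREM 2 (Obstruction). *Suppose that $D$ has a linear rule of type $(p,q)$. Let $\Omega\subset\mathbf R^{n-1}$ be a section of $D$ by a hyperplane through an interior point. Then $\widehat{1_\Omega}\in L^q(\mathbf R^{n-1})$. If $p=q$, then $1_\Omega$ is a Fourier multiplier of $L^p(\mathbf R^{n-1})$.*

COROLLARY 1. *If $n\ge3$ and $D$ is curved, there is no linear rule of type $(p,p)$ for any $1<p<2$.*

*Remark 1.* A body with $C^1$ boundary is curved. A semialgebraic convex body is either curved or a polytope: its boundary is the closure of finitely many connected open smooth pieces, and if all of them are flat it lies in finitely many hyperplanes. In these two classes, therefore, *a rule of type $(p,p)$, $1<p<2$, exists if and only if $n=2$ or $D$ is a polytope.*

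*Remark 2.* The restriction $p>1$ in Theorem 1 is necessary, since $\widehat{1_\Omega}$ is never integrable. If $D$ is a ball, Bessel asymptotics give $\widehat{1_\Omega}\in L^q$ only for $q>2(n-1)/n$.

### 2.3. Localization

Call a measure $\nu$ on $\Gamma$ *regular with constant $M$* if, for all $A>0$, $L\ge1$, $u$ and $b$,

$$\nu\{(a',u',b'):\ A\le a'\le2A,\ \ \sin\theta\le L/A,\ \ |b'-b\cos\theta|\le L/A\}\le ML^n,$$

where $\theta$ is the angle between $u$ and $u'$. The measure $\mu$ is regular. The following lemma is proved in the Appendix.

LEMMA 1. *Let $\nu$ be regular with constant $M$, and let $\varphi$ be any annular function. Then $\mathcal R_\varphi$ maps $C_c^\infty(\mathbf R^n)$ continuously into $L^1(\nu)$. Moreover, for every Schwartz function $\eta$,*

$$\sup_\gamma\|\mathcal R_\varphi(\chi\eta_\gamma)\|_{L^1(\nu)}\le C_{\chi,\varphi}M\|\eta\|_*.$$

Interpolating with the $L^2$ bound, we obtain

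$$\|\mathcal R_\varphi(\chi S_\psi c)\|_{L^p(\mu)}\le C\|c\|_{L^p(\mu)},\qquad1\le p\le2.\tag{5}$$

For the rest of Section 2 we take $\chi=1$ on $D$.

### 2.4. Proof of the Obstruction

*Proof of Theorem 2.* After a rigid motion, $x=(t,y)\in\mathbf R\times\mathbf R^{n-1}$ and $\Omega=\{y:(0,y)\in D\}$. Let $\mathcal C=\{\omega(y,1):\omega\in\mathbf R,\ y\in\Omega\}$.

*Step 1.* For $R\ge1$ and $g\in\mathcal S(\mathbf R^n)$ define

$$U_Rg(t,y)=R^{1/2}\int g(z)\,\varphi\big(Rt-z\cdot(y,1)\big)\,dz=R^{1/2}U_1g(Rt,y).$$

The Fourier transform of $U_1g$ in $t$ is $\hat\varphi(\omega)\hat g(\omega y,\omega)$. Hence $U_1g$ is a Schwartz function and

$$\langle U_Rg,U_Rh\rangle=\int m_0\,\hat g\,\overline{\hat h}\,d\xi,\qquad m_0(\xi)=\frac{|\hat\varphi(\xi_n)|^2}{2\pi|\xi_n|^{n-1}}.\tag{6}$$

In particular the $U_R$ are uniformly bounded on $L^2$.

Write $z=(z',z_n)$. The kernel of $U_R$ is $(R/a)^{1/2}\varphi_{\gamma(z)}$, where $\gamma(z)$ is given by $au=(R,-z')$ and $ab=z_n$. Since $a\ge R$, Lemma 1 bounds $\mathcal R_\varphi\chi U_R$ from $L^1$ to $L^1(\mu)$. Interpolation gives

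$$\|U_Rg\|_{K_p(D)}\le\|\mathcal R_\varphi(\chi U_Rg)\|_{L^p(\mu)}\le C\|g\|_p.\tag{7}$$

On $|z|\le R$ we have $R\le a\le2R$, and $z'\mapsto Ru$ is uniformly bi-Lipschitz. So $z\mapsto\gamma(z)$ carries Lebesgue measure on this ball to a regular measure, with a constant independent of $R$. Lemma 1 and interpolation now give

$$\|U_R^*(\chi S_\psi c)\|_{L^q(|z|\le R)}\le C\|c\|_{L^q(\mu)}.\tag{8}$$

*Step 2.* Let $T$ be the rule, and put $f_R=\chi S_\psi T(U_Rg|_D)$. Then $f_R=U_Rg$ on $D$, and $\|f_R\|_2\le C\|U_Rg\|_{K_p(D)}$. Along a free ultrafilter on the positive integers, define

$$\mathcal A(g,h)=\lim_R\,\langle f_R,U_Rh\rangle,\qquad g,h\in\mathcal S(\mathbf R^n).$$

The part of $h$ outside $|z|\le R$ tends to zero in $L^2$. Thus (7) and (8) show that this sesquilinear form satisfies

$$|\mathcal A(g,h)|\le C\|g\|_p\|h\|_{q'}.\tag{9}$$

It has two further properties.

(i) *If $\hat g$ has compact support disjoint from $\mathcal C$, then $\mathcal A(g,h)=0$.* Indeed, $U_Rg$ is supported in $\mathbf R\times Z$ for a compact set $Z$ disjoint from $\Omega$. For some $\delta>0$ the set $[-\delta,\delta]\times Z$ misses $D$. Take $\zeta\in C_c^\infty(-\delta,\delta)$ equal to $1$ near $0$. On $D$, the function $U_Rg$ agrees with $(1-\zeta(t))\chi U_Rg$, which tends to zero in $C_c^\infty$. By Lemma 1 and the $L^2$ bound, $\|U_Rg\|_{K_p(D)}\to0$.

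(ii) *If $\hat h$ has compact support in the interior of $\mathcal C$, then $\mathcal A(g,h)=\int m_0\hat g\overline{\hat h}$.* This time $U_Rh$ is supported in $\mathbf R\times Z$, where $[-\delta,\delta]\times Z\subset D$ for some $\delta>0$. Hence $\|U_Rh\|_{L^2(\mathbf R^n\setminus D)}\to0$. We may therefore replace $f_R$ by $U_Rg$ and use (6).

*Step 3.* Apply a translation-invariant mean on $\mathbf R^n$ to the bounded function $s\mapsto\mathcal A(g(\cdot-s),h(\cdot-s))$. The resulting form is translation invariant and still satisfies (9), (i) and (ii). It therefore equals $\int m\,\hat g\overline{\hat h}$ for a tempered distribution $m$.

By Hausdorff–Young, $\|h\|_{q'}\le C\|\hat h\|_q$, so (9) shows that $m$ is a locally integrable function. Since $\partial\mathcal C$ has measure zero, (i) and (ii) force $m=m_01_{\mathcal C}$. Thus $m_01_{\mathcal C}$ is a multiplier from $L^p$ to $L^q$. For $\omega$ in some interval, its slice at $\xi_n=\omega$ is a nonzero multiple of $1_{\omega\Omega}$.

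Almost every slice of an $L^p$ multiplier is an $L^p$ multiplier in the remaining variables [5, Section 2.5]. This proves the assertion for $p=q$. In general, $m$ has compact support, so its inverse Fourier transform is in $L^q$. Hausdorff–Young in the last variable, followed by Hölder's inequality on the support of $\hat\varphi$, gives

$$\iint\big|m_0(0,\omega)\,\widehat{1_{\omega\Omega}}(z')\big|^q\,d\omega\,dz'<\infty.$$

Hence $\widehat{1_\Omega}\in L^q$. ∎

*Proof of Corollary 1.* Part of $\partial D$ is the graph of a $C^1$ convex function which is not affine on some segment. The vertical two-plane over this segment meets the interior of $D$. It cuts out a section whose boundary contains a $C^1$ arc that is not straight, and so do all nearby parallel planes. Choose a hyperplane containing this two-plane. If a rule exists, Theorem 2 and slicing show that one of these planar sections has an indicator which is an $L^p(\mathbf R^2)$ multiplier.

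We now follow Fefferman [4]. Dilating the section about points of the arc, as in Meyer's lemma [4, Lemma 1], yields

$$\Big\|\Big(\sum|P_if_i|^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum|f_i|^2\Big)^{1/2}\Big\|_p$$

for all finite families of half-plane multipliers $P_i$ with normals in a fixed arc of directions. A linear change of variables moves any finite set of normals into this arc, up to sign, and a change of sign replaces $P_i$ by $I-P_i$. So the inequality holds for arbitrary normals. It is proved in [4] that this is false for $p>2$, and hence by duality for $p<2$. ∎

### 2.5. Polytopes

The first inequality in (4) follows from $S_\psi\mathcal R_\varphi=I$. For the second, write $S_\varphi\mathcal R_\varphi=\kappa I$ and define on $L^2(\mu)$ the operators

$$M_E=\kappa^{-1}\mathcal R_\varphi1_ES_\varphi.$$

They satisfy $M_E\mathcal R_\varphi f=\mathcal R_\varphi(1_Ef)$ and $M_EM_{E'}=M_{E\cap E'}$. If $f=S_\psi c$ on $D$, then $\mathcal R_\varphi(1_Df)=M_D\mathcal R_\varphi(\chi S_\psi c)$. By (5), it suffices to bound $M_D$ in the $L^p(\mu)$ norm on $L^p(\mu)\cap\mathcal R_\varphi L^2$.

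*Proof of Theorem 1 for polytopes.* Write $D=\bigcap_i\{x:\ell_i\cdot(x,1)\ge0\}$. By (3), on the range of $\mathcal R_\varphi$ the operator $M_D$ multiplies $\hat F(\xi)$ by

$$\prod_i\tfrac12\big(1+\operatorname{sgn}(\ell_i\cdot\xi)\operatorname{sgn}\xi_{n+1}\big).$$

It is thus a polynomial in finitely many directional Hilbert transforms on $\mathbf R^{n+1}$. On almost every line in a given direction, the weight $|k|^{p/2-1}$ of (2) is constant or is a multiple of $((t-t_0)^2+r^2)^{(p/2-1)/2}$. Because $-1<p/2-1<0$, these are $A_p$ weights, uniformly in $t_0$ and $r$. The Hilbert transform is bounded on $L^p$ with such weights [8], and Fubini's theorem finishes the proof. ∎

### 2.6. Planar Bodies

The constant just obtained grows with the number of faces, so the plane requires a different argument. Write points as $(x,y)$ and lines as $y=mx+c$. We first study an epigraph

$$E=\{y>Y(x)\},\qquad Y\in C^\infty(\mathbf R),\quad\inf Y''>0,\quad\tau=Y'.$$

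No constant below depends on $Y$. Define

$$Bg(x,y)=\int g(m,y-mx)\,dm,\qquad Xf(m,c)=\int f(x,mx+c)\,dx,$$

and let $\Delta_t$ be convolution in $c$ with $|t|\varphi(tc)$. Throughout, $g$ is a Schwartz function with compact support in $m$, whose spectrum in $c$ is a compact subset of $\mathbf R\setminus\{0\}$. Then $Bg$ is a Schwartz function.

PROPOSITION 1. *Let $1<p<2$. If the spectrum of $g$ in $c$ lies in $[-\Lambda,\Lambda]$, then*

$$\|\Delta_tX(1_EBg)\|_p\le C|t|^{-1}\min\big(1,|\Lambda/t|^{1/p-1/2}\big)\|g\|_p.$$

The proof takes three lemmas. A line $(m',c)$ which meets $E$ does so over an interval $(x_-,x_+)$. Differentiating $c=Y(x_\pm)-m'x_\pm$ gives $\partial_cx_\pm=1/(\tau(x_\pm)-m')$. Since a line meets $\partial E$ at most twice, every $h\ge0$ satisfies

$$\iint h(m,Y(x)-mx)\,|\tau(x)-m|\,dm\,dx\le2\iint h(m,c)\,dm\,dc.\tag{10}$$

LEMMA 2. $\|\partial_cX(1_EBg)\|_p\le C\|g\|_p$.

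*Proof.* Let $G$ be the Schwartz primitive of $g$ in $c$. Integration along the chord gives $X(1_EBg)(m',c)=V(x_+,m')-V(x_-,m')$, where

$$V(x,m')=\mathrm{p.v.}\!\int\frac{G(m,Y(x)-mx)}{m'-m}\,dm,\qquad\partial_xV=\mathrm{p.v.}\!\int\frac{(\tau(x)-m)\,g(m,Y(x)-mx)}{m'-m}\,dm.$$

The chord integral is locally absolutely continuous in $c$. Changing variables from $c$ to $x_\pm$, we find

$$\|\partial_cX(1_EBg)\|_p^p\le C\iint|\partial_xV|^p\,|\tau(x)-m'|^{1-p}\,dm'\,dx.$$

For fixed $x$, the weight $|\tau(x)-m'|^{1-p}$ is in $A_p$ because $1<p<2$. By [8], the right side is at most $C$ times the left side of (10) with $h=|g|^p$. ∎

A dilation of the plane reduces Proposition 1 to the case $\Lambda=1$, which we now assume. Put

$$g^*(m,c)=\sup_{|c'-\lfloor c\rfloor|\le2}\big(|g|+|\partial_cg|\big)(m,c'),\qquad g_x^*(m)=g^*(m,Y(x)-mx).$$

The Plancherel–Pólya and Bernstein inequalities give $\|g^*\|_p\le C\|g\|_p$. Let $\rho(x)$ be the least $\rho>0$ such that

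$$\tau(x+h)-\tau(x-h)\le\rho^2h\qquad\text{for all }0<h\le1/\rho.$$

This quantity plays the role of the square root of the curvature.

LEMMA 3 (Trace Inequality). $\displaystyle\int\rho(x)^{2-p}\Big(\int g_x^*(m)\,dm\Big)^pdx\le C\|g\|_p^p$.

*Proof.* For $m\in\mathbf R$ and $i\in\mathbf Z$, the set $\{x:i\le Y(x)-mx<i+1\}$ has at most two components, which are bounded intervals. Let $I(x,m)$ be the interval of this kind that contains $x$, and put $v(x,m)=\rho(x)|I(x,m)|$. We claim that, for each $x$ and for each such interval $I$,

$$|\{m:v(x,m)>t\}|\le8\rho(x)/t,\qquad|\{x\in I:\rho(x)|I|>t\}|\le C|I|/t.\tag{11}$$

If $|I(x,m)|>L$, then $|Y(x\pm L/2)-Y(x)\mp mL/2|\le1$ for one choice of sign. This confines $m$ to two intervals of length $4/L$ and proves the first bound.

For the second, rescale $x$ so that $I$ has endpoints $0$ and $1$; the product $\rho|I|$ is unchanged. We may assume $t>4$. The convex function $Y(x)-mx$ oscillates by at most $1$ on $I$, so $Y''1_{[1/t,1-1/t]}$ has integral at most $2t$. Its Hardy–Littlewood maximal function exceeds $t^2/2$ at every $x\in(2/t,1-2/t)$ with $\rho(x)>t$. The weak type $(1,1)$ inequality completes the proof of (11).

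Now let $e=(p-1)/2$ and $W=v^{-e}+v^{-1}$. Since $1/(p-1)>1$, the first bound in (11) gives

$$\int W^{-1/(p-1)}dm\le\int\min\big(v^{1/2},v^{1/(p-1)}\big)\,dm\le C\rho(x).$$

By Hölder's inequality, the integral in the lemma is at most $C\iint(g_x^*)^p\rho W\,dx\,dm$. For fixed $m$, the function $g^*_x(m)$ equals $g^*(m,i)$ throughout each interval $I$. The second bound in (11) gives

$$\int_I\rho W\,dx=\frac1{|I|}\int_I(v^{1-e}+1)\,dx\le C.$$

Summing over the intervals, we get the bound $C\int\sum_ig^*(m,i)^pdm=C\|g^*\|_p^p$. ∎

Differentiating the chord integral directly, we also have

$$\partial_cX(1_EBg)=X(1_EB\partial_cg)+\Phi g,\qquad\Phi g(m',c)=\sum_\pm\frac{Bg(x_\pm,Y(x_\pm))}{|\tau(x_\pm)-m'|},\tag{12}$$

where $\Phi g=0$ on lines that miss $E$.

LEMMA 4. *For $0<\epsilon\le1$, $\ \|\Phi g(\cdot,\cdot+\epsilon)-\Phi g\|_p\le C\epsilon^{1/p-1/2}\|g\|_p$.*

*Proof.* By symmetry it is enough to treat the term with $x=x_+$. Fix $m$ and $m'$, and put $s=\tau(x)-m'>0$ and $\sigma=\rho(x)+|\tau(x)-m|$. Define

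$$J(c)=\frac{g(m,Y(x)-mx)}s,\qquad J^*(c)=\frac{g_x^*(m)}s\min\Big(1,\frac{\sqrt\epsilon\,\sigma}s\Big),$$

both being zero if the line misses $E$. We claim that

$$|J(c)-J(\tilde c)|\le C\big(J^*(c)+J^*(\tilde c)\big)\qquad\text{if }|c-\tilde c|\le\epsilon.\tag{13}$$

Call $c$ *good* if its line meets $E$ and $s\ge4\sqrt\epsilon\,\sigma$. If neither point is good, (13) follows from the triangle inequality.

Suppose that $c$ is good, and let $h=2\epsilon/s$, so that $h\le1/(2\sigma)$. On $[x-h,x+h]$ the function $\tau$ varies by at most $\rho^2h\le s/8$. Hence the endpoint belonging to $\tilde c$ exists and lies in this interval. As $c$ moves to $\tilde c$, the factor $1/s$ changes by at most $2\rho^2h/s^2\le\sqrt\epsilon\,\sigma/s^2$. The argument $Y(x)-mx$ changes by at most $h\sigma=2\epsilon\sigma/s\le1/2$. These two estimates prove (13).

Integrate (13) in $m$, take the $L^p$ norm using $dm'\,dc=s\,ds\,dx$, and substitute $s=\sqrt\epsilon\,t$. The $p$th power of the norm is at most

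$$C\epsilon^{1-p/2}\int dx\int_0^\infty t^{2-p}\Big(\int g_x^*(m)\min(1,\sigma/t)\,dm\Big)^p\frac{dt}t.$$

Use $\min(1,\sigma/t)\le\min(1,\rho/t)+\min(1,|\tau-m|/t)$. For the first term, the integral in $t$ is $C\rho^{2-p}(\int g_x^*dm)^p$, and Lemma 3 applies. For the second, apply Young's inequality on the multiplicative group, with the kernel $r^{2/p-1}\min(1,1/r)\in L^1(dr/r)$. It bounds the integral in $t$ by $C\int(g_x^*)^p|\tau-m|\,dm$, and (10) applies. ∎

*Proof of Proposition 1.* The operator $\partial_c^{-l}\Delta_t$ is convolution with $t^{-l}|t|\varphi_l(tc)$, where $\hat\varphi_l=(i\omega)^{-l}\hat\varphi$. We have $\int\varphi_l=0$ and $\int(1+|c|)|\varphi_l|\,dc\le C_0^l$ for $l\ge1$. Lemma 2 therefore gives the bound $C|t|^{-1}\|g\|_p$ for every $t$.

For $|t|\ge2C_0+1$, iterate (12) to obtain

$$\Delta_tX(1_EBg)=\sum_{l\ge1}\partial_c^{-l}\Delta_t\,\Phi(\partial_c^{l-1}g).$$

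The remainder tends to zero by Lemma 2 and Bernstein's inequality $\|\partial_c^lg\|_p\le\|g\|_p$. By subadditivity, Lemma 4 holds for all $\epsilon>0$ with the factor $\epsilon^{1/p-1/2}+\epsilon$. Since $\int\varphi_l=0$, the $l$th term has norm at most $C(C_0/|t|)^l|t|^{1/2-1/p}\|g\|_p$. Summation gives the result. ∎

*Proof of Theorem 1 in the plane.* First let $1<p<4/3$ and $F\in C_c^\infty(\{k_2\ne0\})$. Put $F_\lambda(m,c)=F(\lambda(-m,1,-c))$. In these coordinates $dw=\lambda^2d\lambda\,dm\,dc$, and

$$S_\varphi F=\int B\Delta_\lambda F_\lambda\,|\lambda|\,d\lambda,\qquad(M_EF)_{\lambda'}=\frac1{\kappa|\lambda'|}\Delta_{-\lambda'}X(1_ES_\varphi F).$$

With $N_F(\lambda)=|\lambda|^{2/p+1/2}\|F_\lambda\|_p$ we have

$$\int|F|^p|k_2|^{p/2-1}dw=\int N_F(\lambda)^p\frac{d\lambda}{|\lambda|}.$$

Proposition 1 gives

$$N_{M_EF}(\lambda')\le C\int\min\big(r^{2/p-3/2},r^{1/p-1}\big)N_F(\lambda)\frac{d\lambda}{|\lambda|},\qquad r=|\lambda'/\lambda|.$$

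The kernel belongs to $L^1(dr/r)$. Hence $M_E$ is bounded in the norm of $L^p(|k_2|^{p/2-1}dw)$, uniformly in $Y$. By density and Fatou's lemma, the bound holds for all $F\in L^2$ for which this norm is finite.

Next, $1_D$ is an almost everywhere limit of functions $1_{E\cap E'}$, where $E$ is an epigraph as above and $E'$ is the reflection of one in the $x$-axis. To see this, approximate $D$ by polygons with no vertical side, mollify the two piecewise linear convex functions that describe such a polygon, and add a small multiple of $x^2$ to each. The operators $M_EM_{E'}$ converge strongly to $M_D$ on $L^2$, so Fatou's lemma gives the same weighted bound for $M_D$. By symmetry it also holds with $k_1$ in place of $k_2$.

Split $F$ into its parts on $|k_2|\ge|k_1|$ and on $|k_1|>|k_2|$. We have $|k|^{p/2-1}\le|k_i|^{p/2-1}$ everywhere, and the two weights are comparable where $|k_i|$ is the larger coordinate. By (2), $M_D$ is bounded on $L^p(\mu)$ for $1<p<4/3$. Interpolation with $L^2(\mu)$ covers $1<p<2$.

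Finally, (4) is invariant under translations and dilations of $D$, so the same $\chi$ may be used for every body. ∎

## 3. THE DISCRETE TRANSFORM: DUAL FRAMES

### 3.1. Discretization of $\Gamma$

Let $D\subset Q=[-1,1]^n$. We use the parameter set of [1, Section 3.2],

$$\Gamma_d=\{(a_0^j,v,kb_0a_0^{-j}):\ j\ge j_0,\ v\in\Sigma_j,\ k\in\mathbf Z\},\qquad a_0>1,\quad0<b_0\le1.$$

The nets $\Sigma_j$ specified there have two properties. Every point of the sphere is within $a_0^{-j-1}/(5n)$ of $\Sigma_j$, and a cap of radius $La_0^{-j}$, $L\ge1$, contains at most $CL^{n-1}$ points of $\Sigma_j$.

We assume that $\psi$ is *frameable* in the sense of [1]. For a Schwartz function this means that $\psi$ is admissible and that, for $1\le|\xi|\le a_0$, some $\hat\psi(a_0^{-j}\xi)$ with $j\ge0$ is nonzero. By [1, Theorem 4], the family $(\psi_\gamma)_{\gamma\in\Gamma_d}$ is then a frame of $L^2(Q)$ for all small $b_0$.

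Write $S^d_\eta\alpha=\sum_{\Gamma_d}\alpha_\gamma\eta_\gamma$. We identify a *dual frame* on $D$ with its coefficient map, a bounded operator $T:L^2(D)\to\ell^2$ such that $S^d_\psi Tf=f$ on $D$.

### 3.2. Main Result

Let $Q'=1.1\,Q$. For $1\le p\le2$, let $Z_p$ be the Banach space of functions supported in $Q'$ with finite norm $\|f\|_2+\|\mathcal R_\varphi f\|_{L^p(\mu)}$. Thus $Z_2=L^2(Q')$.

THEOREM 3 (Transfer). *If $b_0$ is small enough, there is a linear map $W$, bounded from $Z_p$ to $\ell^p(\Gamma_d)$ for all $1\le p\le2$, such that $S_\psi^dWf=f$ on $Q$. Moreover,*

$$\|f\|_{K_p(D)}\asymp\inf\{\|\alpha\|_p:\ S^d_\psi\alpha=f\text{ on }D\},$$

*and a linear rule of type $(p,q)$ exists for the discrete system if and only if one exists for the continuous system.*

COROLLARY 2. *Let $b_0$ be as in Theorem 3.*

(1) *If $D$ is a polytope or $n=2$, there is a dual frame $T$ such that $TS^d_\psi$ is bounded on $\ell^p$ and on weak $\ell^p$ for every $1<p<2$. If $f$ has any expansion with coefficients in weak $\ell^p$, the terms with the $N$ largest coefficients of $Tf$ approximate $f$ in $L^2(D)$ to within $O(N^{1/2-1/p})$.*

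(2) *If $D$ is curved and $n\ge3$, then for every dual frame $T$ and every $1<p<2$ there is an $f$ which has an $\ell^p$ expansion but for which $Tf$ is not in weak $\ell^p$.*

(3) *If $D$ is a ball, then for every dual frame $T$ there is an $f=\sum_i\alpha_i\psi_{\gamma_i}$, with $\gamma_i\in\Gamma_d$ and $|\alpha_i|\le2^{-i}$, such that $Tf\notin\ell^{2(n-1)/n}$.*

*Proof.* For (1), take $Tf=W(1_Df)$ and use Theorems 1 and 3 with real interpolation. The error is at most a constant times the $\ell^2$ norm of the discarded coefficients.

If (2) failed, the closed graph theorem would make $TS_\psi^d$ of weak type $(p,p)$. It would then be bounded on $\ell^r$ for $p<r<2$, contrary to Theorem 3 and Corollary 1.

For (3), let $q=2(n-1)/n$. By Remark 2 and Theorem 3, $T$ is not of type $(1,q)$. So there are $\gamma_i$ with $\|T\psi_{\gamma_i}\|_q\ge4^i$. If every sum of the stated form had $Tf\in\ell^q$, the closed graph theorem would give $\|T\psi_{\gamma_i}\|_q\le C2^i$, a contradiction. ∎

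### 3.3. Proof of the Main Result

*Step 1: Upper bounds.* For admissible $\eta$, and $f$ supported in a fixed compact set,

$$\sum_{\Gamma_d}|\langle f,\eta_\gamma\rangle|^2\le Cb_0^{-1}\|\eta\|_*^2\|f\|_2^2.$$

This is the upper estimate of [1]; we recall the argument to exhibit the constant. Sampling in $b$ and Plancherel's theorem bound the sum by

$$Cb_0^{-1}\sum_{j,v}\int|\hat f(\xi v)|^2(1+|a_0^{-j}\xi|^2)|\hat\eta(a_0^{-j}\xi)|^2d\xi.$$

A unit ball at distance $r$ from the origin meets at most $C(1+a_0^j/(1+r))^{n-1}$ of the lines $\mathbf Rv$, $v\in\Sigma_j$. Also $|\hat\eta(\xi)|\le C\|\eta\|_*|\xi|^{n/2}(1+|\xi|)^{-n-2}$. So the last sum integrates $|\hat f|^2$ against a measure which gives each unit ball mass at most $C\|\eta\|_*^2$, and the Plancherel–Pólya inequality applies.

Counting measure on $\Gamma_d$ is regular with constant $C/b_0$. By Lemma 1 and interpolation, for annular $\theta$ and uniformly in $1\le p\le2$,

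$$\|\mathcal R_\theta(\chi S_\psi c)\|_{\ell^p(\Gamma_d)}\le Cb_0^{-1}\|c\|_{L^p(\mu)},\tag{14}$$

$$\|\chi S^d_\eta\alpha\|_2+\|\mathcal R_\varphi(\chi S^d_\eta\alpha)\|_{L^p(\mu)}\le Cb_0^{-1}\|\eta\|_*\|\alpha\|_p.\tag{15}$$

Taking $c=\mathcal R_\varphi f$ and $\chi=1$ on $Q'$ in (14), we see that $\mathcal R_\theta:Z_p\to\ell^p$ has norm at most $C/b_0$. From now on, $\chi$ equals $1$ on $Q$ and is supported in the interior of $Q'$.

*Step 2: Quadrature.* Spherical quadrature was applied to ridge approximation in [12]. We obtain a suitable formula by a norming-set argument, as in [9].

Let $L_j=\lfloor2na_0^{j+1}\rfloor$. For large $j$ the geodesic covering radius of $\Sigma_j$ is at most $0.9/(2L_j)$. Bernstein's inequality on great circles then gives $\max_{\mathbf S^{n-1}}|P|\le10\max_{\Sigma_j}|P|$ for polynomials of degree at most $2L_j$. Apply this to $v\mapsto P(v)K(u\cdot v)$, where $\deg P\le L_j$ and

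$$K(\cos s)=\Big(\frac{\sin(ls/2)}{l\sin(s/2)}\Big)^{2n},\qquad l=\lfloor L_j/n\rfloor.$$

We get $|P(u)|\le10\sum_{v\in\Sigma_j}|P(v)|K(u\cdot v)$, and so $|\int P\,du|\le CL_j^{1-n}\sum_v|P(v)|$. The Hahn–Banach theorem provides weights $|w_{j,v}|\le C$ with

$$\sum_{v\in\Sigma_j}w_{j,v}P(v)=a_0^{j(n-1)}\int P\,du,\qquad\deg P\le L_j.\tag{16}$$

For the finitely many remaining $j$, put $w_{j,v}=0$.

*Step 3: An approximate inverse.* By frameability and compactness there is an even function $\zeta\ge0$ in $C_c^\infty(\{0<|\xi|<1.1a_0\})$ such that $Z(\xi)=\sum_{j\in\mathbf Z}(\zeta|\hat\psi|^2)(a_0^{-j}\xi)>0$ for all $\xi\ne0$. Define

$$\hat\theta=|\xi|^{n-1}\zeta\hat\psi/Z,\qquad(W_0f)_\gamma=\frac{b_0w_{j,v}}{2(2\pi)^{n-1}}\langle f,\theta_\gamma\rangle.$$

Then $W_0:Z_p\to\ell^p$ is bounded uniformly in $p$ and $b_0$.

Split $\psi=\psi^\flat+\psi^\sharp$, where $\widehat{\psi^\flat}(\xi)=\hat\psi(\xi)\zeta_1(b_0\xi)$ and $\zeta_1\in C_c^\infty(-\pi,\pi)$ is real, even and equal to $1$ on $[-1,1]$. Both parts are admissible, and $\|\psi^\sharp\|_*=O(b_0^2)$. By (15), for small $b_0$ the operator $A=\chi S^d_{\psi^\sharp}W_0$ has norm at most $1/2$ on every $Z_p$.

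For small $b_0$, Poisson summation in $k$ shows that scale $j$ contributes to $S^d_{\psi^\flat}W_0$ the kernel

$$\frac1{2(2\pi)^n}\int(\hat\psi\overline{\hat\theta})(a_0^{-j}\xi)\sum_{v\in\Sigma_j}w_{j,v}\,e^{i\xi v\cdot(x-x')}\,d\xi.$$

For $x,x'\in Q'$ and large $j$, the integrand is supported where $|\xi||x-x'|\le2.42\sqrt n\,a_0^{j+1}\le0.9L_j$. There the Chebyshev expansion approximates the exponential, and any fixed derivative of it in $x,x'$, by polynomials in $v$ of degree $L_j$ with error $O(e^{-cL_j})$.

By (16) we may therefore replace the sum over $v$ by $a_0^{j(n-1)}\int du$, and the errors add up to a smooth kernel on $Q'\times Q'$. After this replacement, scale $j$ acts as the radial Fourier multiplier $(\zeta|\hat\psi|^2/Z)(a_0^{-j}|\xi|)$. The sum of these multipliers over $j\ge j_0$ lies between $0$ and $1$, and equals $1$ outside a compact set. Consequently

$$S^d_\psi W_0f=f+Af+E_0f\qquad\text{on }Q,$$

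where $E_0$ has a smooth kernel. Multiplying by $\chi$, we may assume that $E_0$ maps $L^2(Q')$ continuously into smooth functions supported in $\operatorname{supp}\chi$.

*Step 4: Exactness.* The operator $E_1=E_0(I+A)^{-1}$ is compact on $L^2(Q')$. By Lemma 1 it maps this space boundedly into every $Z_p$. The range of $I+E_1$ is closed and has finite codimension.

Let $\mathcal N$ consist of the smooth functions supported inside $Q'$ which agree on $Q$ with a finite combination of frame elements. Since the frame is complete in $L^2(Q)$, the space $\mathcal N$ is dense in $L^2(Q')$. It therefore contains a finite-dimensional complement $\mathcal N_0$ of the range. Hence there are bounded linear maps $f\mapsto h\in L^2(Q')$ and $f\mapsto e\in\mathcal N_0$ with

$$f=(I+E_1)h+e.$$

The identity $h=f-e-E_1h$ gives $\|h\|_{Z_p}\le C\|f\|_{Z_p}$. Choose finitely supported coefficients $\alpha(e)$, linear in $e\in\mathcal N_0$, which represent $e$ on $Q$. Then

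$$Wf=W_0(I+A)^{-1}h+\alpha(e)$$

has the required properties.

Finally, by (5) and (15), the maps $c\mapsto W(\chi S_\psi c)$ and $\alpha\mapsto\mathcal R_\varphi(\chi S_\psi^d\alpha)$ are bounded between $L^p(\mu)$ and $\ell^p$ for $1\le p\le2$. Neither changes the represented function on $Q$. This proves the remaining assertions. ∎

## 4. DISCUSSION

### 4.1. The Canonical Coefficients

The negative results apply in particular to the canonical dual frame. The dual frame in Corollary 2(1) need not be canonical. However, on the same domains, and for annular $\psi$, the canonical one also preserves $\ell^p$ when $p$ is close to $2$.

Indeed, by Theorems 1 and 3 and (14), the Gram matrix $G$ of the frame on $D$ is bounded on $\ell^{3/2}$. The canonical coefficients of $S^d_\psi\alpha$ are $\sum_{l\ge0}tG(I-tG)^l\alpha$ for small $t>0$. The norms of the terms decay geometrically on $\ell^2$ and grow at most geometrically on $\ell^{3/2}$, so interpolation gives convergence for $p$ near $2$. We do not know whether this holds for all $p>1$.

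### 4.2. Remaining Questions

For $n\ge3$, a convex body which is neither curved nor a polytope is covered only by the necessary condition of Theorem 2. It would be interesting to know whether a uniform multiplier bound for the hyperplane sections is also sufficient. Theorem 1 shows that it is when $n=2$, where all sections are intervals.

We have measured sparsity by the size of the coefficients. Approximation by $N$ neurons with unrestricted coefficients can also exploit cancellation, and our results do not characterize those approximation spaces.

## APPENDIX

*Proof of Lemma 1.* For $\gamma'=(a',u',b')$, the Fourier slice formula reads

$$\mathcal R_\varphi f(\gamma')=\frac{a'^{-1/2}}{2\pi}\int\hat f(\xi u')\,\overline{\hat\varphi(\xi/a')}\,e^{i\xi b'}d\xi.$$

Let $f=\chi\eta_\gamma$ with $a\ge1$, and write $u'=u\cos\theta+v\sin\theta$ with $v$ a unit vector orthogonal to $u$. Then

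$$\hat f(\xi u')=a^{-1/2}e^{-i\xi b\cos\theta}H\big(a^{-1}\xi\cos\theta,\ \xi\sin\theta\big),$$

where

$$H(s,t)=\frac1{2\pi}\int\hat\eta(s+\sigma/a)\,e^{-i\sigma b}\,\hat\chi(tv-\sigma u)\,d\sigma.$$

Each Schwartz seminorm of $H$ is bounded by a Schwartz norm of $\eta$, uniformly in $a\ge1$, $b$, $u$ and $v$. On the support of the integrand, $|\xi|\asymp a'$. Integration by parts in $\xi$ gives, for fixed $N>n$,

$$|\mathcal R_\varphi f(\gamma')|\le C\|\eta\|_*\Big(\frac{a'}a\Big)^{1/2}\Big(1+\frac{a'}a\Big)^{-N}\big(1+a'\sin\theta+a'|b'-b\cos\theta|\big)^{-N}.$$

By regularity, the last factor has $\nu$-integral at most $CM$ over each range $2^i\le a'\le2^{i+1}$. The other factors are summable over $i\in\mathbf Z$, uniformly in $a$. This proves the estimate for $a\ge1$.

Now let $f$ be a test function supported in a fixed compact set. The same integration by parts gives the displayed bound with $a=1$, $b=0$, any $u$, and a $C^l$ norm of $f$ in place of $\|\eta\|_*$. This proves the first assertion of the lemma. It also covers $a<1$, since then $\|\chi\eta_\gamma\|_{C^l}\le C\|\eta\|_*$. ∎
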